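# Byzantine Resilience in Supervised Team Games: The Exact Worst-Case Gap at the True Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the limit of Byzantine resilience in zero-sum potential team games with a supervisor network. Zhu et al. bound the honest team-Nash gap (TNG) by a term that vanishes with the temperature. They evaluate the gap at the supervisors' beliefs, which are frozen for identified Byzantine teams. We evaluate it at the empirical play that actually occurred. Let $\Gamma$ be the total amount by which the Byzantine teams can change the honest teams' potentials. Suppose that each Byzantine team misreports with probability $p$ per round and knows, when it acts, whether it will misreport. For honest teams that learn from reports and checks, the optimal asymptotic gap, in the worst case over finite games, is exactly
$$\big(p+(1-p)\kappa\big)\Gamma,\qquad \kappa=\tfrac12(1+e^{-2})\approx0.568 .$$
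The lower bound holds for all algorithms, and $\kappa\Gamma$ remains unavoidable when all actions are public. A distributed variant of team fictitious play attains the bound up to the usual temperature term, provided that each honest team knows its own potential and the misreporting and checking probabilities.

**Index Terms:** Team game, Byzantine resilience, fictitious play, minimax lower bound.

## I. Introduction

Many multi-agent systems consist of teams that cooperate internally and compete with each other. A basic question is whether simple learning rules bring their empirical play close to equilibrium. For zero-sum potential team games (ZSPTGs), Dönmez et al. [2] show that team fictitious play does so. Zhu et al. [1] replace direct observation by supervisors that collect and exchange reports, and their distributed team-orchestrating algorithm (DTOA) keeps the same guarantee. They also consider Byzantine teams, which act arbitrarily and sometimes misreport. With high probability, their Byzantine-resilient algorithm (BR-DTOA) has asymptotic honest TNG at most $\tau\log|\mathcal A_{\mathcal H}|$, where $\tau$ is the temperature and $\mathcal A_{\mathcal H}$ is the joint action set of the honest teams [1, Theorem 4].

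However, this bound concerns the supervisors' beliefs. Without Byzantine teams, these beliefs approach the true empirical play. Under BR-DTOA, the belief about an identified team is frozen, while that team continues to act and to affect payoffs. It is natural to ask whether better checks or a better algorithm would give the same guarantee at the true play.

There are two obstacles. First, the actions taken in misreported rounds are hidden. Second, an empirical average cannot discard old actions, although the Byzantine teams keep changing the average game in which those actions are judged. We compute the exact worst-case cost of both. Throughout,
$$\theta=e^{-2},\qquad \kappa=\frac{1+\theta}{2},\qquad \kappa_p=p+(1-p)\kappa .$$

Our contributions are the following.

- We construct finite games with two honest teams and one Byzantine team in which every algorithm that learns from reports and checks has asymptotic gap at least $(\kappa_p-\varepsilon)\Gamma$ almost surely (Theorem 1). With public actions, the bound is still $(\kappa-\varepsilon)\Gamma$. The action sets grow as $\varepsilon\to0$.
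- We give a horizon-forecasting variant of DTOA with asymptotic gap at most $\kappa_p\Gamma+\tau\log|\mathcal A_{\mathcal H}|$ almost surely, for every ZSPTG and uniformly connected supervisor network (Theorem 2). Each team uses its own potential and the exact misreporting and checking probabilities. In comparison, BR-DTOA can have gap close to $2\Gamma$ at the true play (Example 1).
- We conclude that $\kappa_p$ is the exact minimax constant. If $p<1$ and Byzantine teams must act before learning whether they will misreport, the constant is $\kappa$ (Corollary 1). Neither constant depends on the accuracy of the checks, as long as the checks are informative and their error rates are known.

Section II discusses earlier work, and Section III states the model. Section IV gives the lower bound, and Section V gives the matching algorithm. Section VI concludes. Proofs are in the Appendix.

## II. Related Work

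**Team learning.** Team fictitious play [2] combines log-linear learning [3] with smoothed fictitious play [4]. Its guarantees cover opponents that follow the same rule or play a stationary strategy. The supervisor model, the checking model and the honest TNG are due to [1], which is the closest work to ours. Neither paper proves a lower bound or bounds the gap at the true play of arbitrarily acting teams. Our results do not contradict [1, Theorem 4]. They determine how much of it can be transferred from beliefs to play.

**Adversarial and time-varying games.** Tsuchiya et al. [6] give regret bounds that adapt to the amount by which players deviate from a prescribed algorithm. Sun and Wang [7] use indistinguishable instances to prove linear security regret under hidden Byzantine actions. The term $p\Gamma$ in our bound has a similar cause, but the term involving $\kappa$ needs no hidden actions. Cardoso et al. [8] compete with the value of a time-averaged zero-sum game, and Zhang et al. [9] study several performance measures in time-varying games. Mannor et al. [10] show that a constrained best response in hindsight can be unattainable. Our criterion differs from these because it asks the averaged play itself to be an equilibrium of the averaged game. We know of no earlier determination of its minimax constant.

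**Techniques.** We use several known ideas:

- the regret bound for smoothed fictitious play [4], and the passage from regret to equilibrium in zero-sum polymatrix games [5];
- acting on a pretended horizon [11];
- a randomly shrinking set of good actions, as in mistake-tree arguments [12];
- unbiased inversion of a noisy binary signal [13];
- the frequency-domain test for passivity [14], and the Poisson equation for Markov noise [15].

The new ingredients are the antisymmetric payoff kernel of Lemma 1 and the feedback rule for the horizon analyzed in Lemmas 2 and 3.

## III. Problem Formulation

### A. Revisiting ZSPTGs with a Supervisor Network

Let $\mathcal T$ be a finite set of teams. Team $m$ has a finite joint action set $\mathcal A^m$, the product of its agents' action sets.

**Definition 1 (ZSPTG [2]).** In a ZSPTG, each team $m$ has a potential
$$\phi^m(a)=\sum_{l\ne m}\phi^{ml}(a^m,a^l),\qquad\text{with}\quad\sum_{m\in\mathcal T}\phi^m\equiv0 .$$
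A unilateral deviation by an agent of team $m$ changes its utility and $\phi^m$ by the same amount.

We identify actions with unit vectors and extend each $\phi^{ml}$ bilinearly. The teams are partitioned into honest teams $\mathcal H$ and Byzantine teams $\mathcal B$, and $\mathcal A_{\mathcal H}=\prod_{m\in\mathcal H}\mathcal A^m$.

**Definition 2 (Honest TNG [1]).** For a profile $\pi$ of distributions $\pi^m\in\Delta(\mathcal A^m)$,
$$TNG_{\mathcal H}(\pi)=\sum_{m\in\mathcal H}\Big[\max_{a\in\mathcal A^m}\phi^m(a,\pi^{-m})-\phi^m(\pi)\Big].$$

For $\tau>0$, the smoothed best response $br_\tau(v)$ to a vector $v$ is the distribution proportional to $e^{v(a)/\tau}$. In round $k\ge0$, team $m$ plays $a_k^m$. The *true play*, called the true belief in [1], is defined by
$$\pi_{k+1}^m=\pi_k^m+\alpha_k(a_k^m-\pi_k^m).$$

**Assumption 1.** Every team has a supervisor in a finite set $\mathcal S$. For some $B$, the union of the supervisors' undirected communication graphs over rounds $nB,\dots,(n+1)B-1$ is connected for every $n\ge1$.

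**Assumption 2.** The step sizes are nonincreasing, with $\alpha_0=1$ and $\alpha_k\in(0,1)$ for $k\ge1$. Moreover, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

These conditions follow from Assumptions 1–3 of [1], except for the normalization $\alpha_0=1$, which changes $\pi_k$ by $o(1)$.

Put $t_0=0$, $t_1=1$, and $t_{k+1}=t_k/(1-\alpha_k)$ for $k\ge1$. Let $w_k=t_{k+1}-t_k=\alpha_kt_{k+1}$. Then $t_k\to\infty$ and $t_{k+1}/t_k\to1$. For a sequence $(f_k)$, write
$$\langle f\rangle_n=\frac1{t_n}\sum_{k<n}w_kf_k,\qquad \langle f\rangle_0=0 .$$
Thus $\pi_n^m=\langle a^m\rangle_n$ for $n\ge1$. For $\alpha_k=1/(k+1)$, we have $t_k=k$ and these are ordinary averages.

**Remark 1.** We have $\langle f\rangle_n\to0$ if $f_k\to0$. By Kronecker's lemma, the same holds if $\sum_k\alpha_kf_k$ converges. In particular, it holds almost surely for bounded martingale differences.

### B. Byzantine Attack

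In round $k$, each team $l\in\mathcal B$ draws a fresh independent coin $\xi_k^l\in\{0,1\}$ with $\mathbb P(\xi_k^l=0)=p$. Its report $r_k^l$ equals $a_k^l$ if $\xi_k^l=1$ and differs from $a_k^l$ otherwise. Honest teams have $\xi_k^l=1$. We keep $p=0$ as the case of perfect monitoring.

An *attack* is any randomized rule that selects the Byzantine actions and false reports from the past and the current coins. It is *coin-blind* if the actions of each round are selected before the coins of that round are drawn. The order is not specified in [1], so we treat both cases.

A supervisor checks each report with probability $q>0$. Independently of everything else, a check returns $\mathrm{fail}$ with probability $\eta_{FP}$ for a true report and $1-\eta_{FN}$ for a false one. We assume $\eta_{FP}+\eta_{FN}<1$, which for $p>0$ is the informativeness condition of [1]. We take these probabilities to be exact, as in the proof of [1, Lemma 2].

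An *algorithm* is any randomized rule that selects the honest actions from past honest actions, reports and checks. It may be centralized and may know the game, the set $\mathcal B$ and all parameters. As in [1], it receives no payoff feedback.

**Definition 3 (Exposure).** The exposure of an honest team $m$ is the largest change in $\phi^m$ that the Byzantine teams can cause:
$$\Gamma^m=\max_{a\in\mathcal A^m}\sum_{l\in\mathcal B}\Big[\max_b\phi^{ml}(a,b)-\min_b\phi^{ml}(a,b)\Big].$$
The total exposure is $\Gamma=\sum_{m\in\mathcal H}\Gamma^m$.

**Example 1.** Take one supervisor, one honest agent with actions $\{0,1\}$, and one Byzantine team. The latter chooses a bit $b$ and a second, payoff-irrelevant bit that it uses for misreporting. For $0<\epsilon<1$, let
$$\phi^1(0,b)=1-\epsilon+b,\qquad \phi^1(1,b)=1-b,\qquad \phi^2=-\phi^1,$$
so that $\Gamma=1$. The Byzantine team plays and reports $b=0$ until BR-DTOA labels it. This happens almost surely, because its fail frequency tends to a limit above the labeling threshold. It then plays $b=1$ forever, while the belief stays frozen at $b=0$. Hence
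$$TNG_{\mathcal H}(\pi_k)\to\frac{2-\epsilon}{1+e^{-\epsilon/\tau}} .$$
For $\epsilon=\sqrt\tau$ and $\tau\to0$, this tends to $2$, although the limiting gap at the supervisor's beliefs is at most $\tau\log2$.

The example leads to two problems.

**Problem 1.** How large a value of $\limsup_kTNG_{\mathcal H}(\pi_k)$, relative to $\Gamma$, can be forced against every algorithm?

**Problem 2.** Can this value be attained by learning over a supervisor network?

## IV. A Lower Bound for All Algorithms

This section addresses Problem 1. We construct the game and the attack, and then bound the gap.

### A. Game and Attack Design

The attack rewards groups of actions for limited periods. Within a rewarded group, it repeatedly abandons all but a random fraction of the actions. Whatever the honest teams play is therefore unlikely to be rewarded later. They could still profit by choosing a group with large past rewards, and we design the game between the two honest teams to remove this advantage.

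Fix integers $D,R,N\ge2$, and put
$$\lambda=e^{-2/D},\qquad \delta=D(1-\lambda)<2,\qquad \bar\zeta=1-\theta-\delta\theta .$$
For $d\in\mathbb Z$, let
$$\ell(d)=\min\{D,\max\{0,D-d\}\},\qquad \zeta(d)=1-\lambda^{\ell(d)} .$$
Define an odd function $A:\mathbb Z\to\mathbb R$ by
$$A(d)=\theta\big[(1+\lambda)\lambda^{-d}-1-\delta\big]\quad(1\le d\le D),\qquad A(d)=\bar\zeta\quad(d>D).$$

**Lemma 1.** We have $|A|\le1+\lambda$ and, for every $d\in\mathbb Z$,
$$(1-\lambda)\sum_{n\ge0}\lambda^nA(d-n)+\zeta(d)\le\bar\zeta .\tag{1}$$

Here $\zeta(d)$ will bound the past rewards of a group whose reward period ends $d$ phases from now. Inequality (1) says that the kernel $A$ offsets these rewards for all groups at once. The proof is in Appendix A.

**The game.** Honest teams 1 and 2 have the action set
$$X=\{1,\dots,N\}\times\{1,\dots,R\}^{D+1}.$$
An action $x=(g,\nu)$ consists of a *group* $g$ and a *word* $\nu$. Byzantine team 3 chooses $b\in\{0,1\}^X$ and one payoff-irrelevant bit. With $\beta=(1-p)/(1+\lambda)$ and $M((g,\nu),(g',\nu'))=\beta A(g-g')$, set
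$$\phi^1=\tfrac12\big[M(x^1,x^2)+b(x^1)\big],\quad \phi^2=\tfrac12\big[M(x^2,x^1)+b(x^2)\big],\quad \phi^3=-\tfrac12\big[b(x^1)+b(x^2)\big].$$
Each coordinate of a team's action is controlled by one agent, whose utility is the team potential. Since $M$ is antisymmetric and $|M|\le1$, this is a ZSPTG with potentials in $[-1,1]$ and $\Gamma=1$.

**The attack.** Let $k_j=\min\{k:t_k\ge\lambda^{-j}\}$. The rounds $k_{j-1}\le k<k_j$ form a *phase*, and the phases are divided into *blocks* of $N$ consecutive phases. At the start of each block, team 3 draws independent uniform secret words $\nu_1^*,\dots,\nu_N^*$. In the $i$th phase of the block, it acts as follows.

- In a truthful round, $b(g,\nu)=1$ exactly when $0\le g-i<D$ and $\nu$ agrees with $\nu_g^*$ in its first $\ell(g-i)$ symbols.
- In a misreported round, $b(g,\nu)=1$ exactly when $\nu=\nu_g^*$.

In round 0 it plays $b=0$. Its extra bit is always 0. Its false report is always $b=0$ with extra bit 1.

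### B. TNG Analysis

**Theorem 1.** Let Assumption 2 hold, and fix $p\in[0,1]$ and $\varepsilon>0$. Each of the following statements holds for some ZSPTG with two honest teams, one Byzantine team, potentials in $[-1,1]$ and $\Gamma=1$.

(i) There is an attack against which every algorithm, even one that is shown all past coins, satisfies
$$\limsup_{k\to\infty}TNG_{\mathcal H}(\pi_k)\ge\kappa_p-\varepsilon\quad\text{almost surely.}$$

(ii) There is a coin-blind attack against which every algorithm, even one that is shown all past coins and true actions, satisfies
$$\limsup_{k\to\infty}TNG_{\mathcal H}(\pi_k)\ge\kappa-\varepsilon\quad\text{almost surely.}$$

The proof is in Appendix B. The attacks do not react to the honest teams. Part (ii) shows that no improvement in identification, checking or communication can make the gap at the true play vanish with the temperature.

## V. An Optimal Resilient Algorithm

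This section addresses Problem 2 with the horizon-forecasting DTOA (HF-DTOA). As in DTOA, one agent per team revises its action in each round. Unlike in DTOA, it responds to a score computed from the team's potential.

### A. Algorithm Design

**Estimating the truthful play.** Fix one supervisor for each team $l$. Let $X_k^l$ indicate that this supervisor checks team $l$ in round $k$ and obtains $\mathrm{fail}$. It computes
$$\hat\xi_k^l=\frac{q(1-\eta_{FN})-X_k^l}{q(1-\eta_{FP}-\eta_{FN})},\qquad \tilde\pi_k^l=\langle\hat\xi^lr^l\rangle_k .$$
Given the past and the current coins, actions and reports, $\hat\xi_k^l$ has mean $\xi_k^l$.

Supervisors forward the vectors $\tilde\pi_k^l$ with time stamps and keep the newest copy. Let $\hat\pi_k^{l,m}$ be the copy available to team $m$ at the start of round $k$, initially zero. Team $m$ treats
$$\mathcal B_k^m=\{l\ne m:\mathbf 1\cdot\hat\pi_k^{l,m}<1-p/2\}$$
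as the set of Byzantine teams. If $p=0$, we assume that $\mathcal B$ is known and put $\mathcal B_k^m=\mathcal B$.

**Splitting the payoff.** Write $\underline\phi^{ml}(a)=\min_b\phi^{ml}(a,b)$ and $c^{ml}(a,b)=\phi^{ml}(a,b)-\underline\phi^{ml}(a)\ge0$, and extend $c^{ml}$ bilinearly. Team $m$ forms
$$F_k^m=\sum_{l\notin\mathcal B_k^m\cup\{m\}}\phi^{ml}(\cdot,\hat\pi_k^{l,m})+\sum_{l\in\mathcal B_k^m}\underline\phi^{ml},\qquad z_k^m=\Big[\sum_{l\in\mathcal B_k^m}c^{ml}(\cdot,\hat\pi_k^{l,m})\Big]_+,\tag{2}$$
where the positive part is taken entrywise. Thus $F_k^m$ assumes the worst about the Byzantine teams, and $z_k^m$ estimates the surplus that they have provided in truthful rounds. Let $\sigma_k^m$ be $1-p$ times the exposure of team $m$, computed with $\mathcal B_k^m$ in place of $\mathcal B$. For $p<1$, the *rescaled* version divides both $z_k^m$ and $\sigma_k^m$ by $1-p$.

**Forecasting the horizon.** We omit the superscript $m$. The accumulated surplus is $Z_k=t_kz_k$. If the play were judged when the total weight reaches $T$, this surplus would contribute $Z_k/T$. After round $k$, the team therefore selects a forecast $T_k\ge t_{k+1}$ and records $h_k=Z_{k+1}/T_k$. Its score and target distribution in round $k$ are
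$$v_k=F_k+\langle h\rangle_k,\qquad \mu_k=br_\tau(v_k).\tag{3}$$

To select the forecasts, define a clock by $u_0=0$ and $u_{k+1}=u_k+w_k/T_k$. Put $T(u)=T_k$ on $I_k=[u_k,u_{k+1})$ and $T(u)=0$ for $u<0$. Let
$$K(y)=(1-2\theta e^{2y})\mathbf 1_{[0,1]}(y),\qquad J(u)=\theta T(u)+\int_0^1K(y)T(u-y)\,dy,$$
and let $J_k$ be the mean of $J$ over $I_k$.

Given the earlier forecasts, $J_k$ is a continuous function of $T_k$. Since $|K|\le1$ and $\int_0^{u_{k+1}}T=t_{k+1}$, we have $J_k\ge\theta T_k-t_{k+1}$. For $\sigma>0$, we can therefore define
$$T_k=\text{the least value in }[t_{k+1},\infty)\text{ for which }\ \sigma J_k\ge\mu_k\cdot Z_{k+1}.\tag{4}$$
For $\sigma=0$, we read (4) as $T_k=t_{k+1}$.

> **Algorithm 1: HF-DTOA, round $k$ for honest team $m$** (initial actions are arbitrary)
>
> 1. Compute $v_k^m$ and $\mu_k^m$ from (3).
> 2. Select an agent $i$ of the team uniformly. It draws its action from $br_\tau(v_k^m(\cdot,a_{k-1}^{-i}))$, where $a_{k-1}^{-i}$ denotes its teammates' last actions. The teammates repeat those actions.
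> 3. Report the joint action. Supervisors check, update $\tilde\pi$, and forward their newest copies.
> 4. Compute $\mathcal B_{k+1}^m$, $F_{k+1}^m$, $z_{k+1}^m$ and $\sigma_{k+1}^m$.
> 5. Choose $T_k^m$ by (4) with $\sigma=\sigma_{k+1}^m$, and set $h_k^m=Z_{k+1}^m/T_k^m$.

### B. Resilience Analysis

The kernel $K$ is chosen to make the following inequality hold. For $f,g\in L^2[0,\infty)$, define
$$Q(f,g)=\theta\int fg+\frac12\iint K(|y-y'|)f(y)g(y')\,dy\,dy' .$$

**Lemma 2.** If $f\in L^1[0,\infty)\cap L^2[0,\infty)$ and $\int f=1$, then
$$\int_0^\infty f(y)\Big[(1-y)_++\theta+\int_0^yK\Big]dy-Q(f,f)\le\kappa .$$
Equality holds for $f_*(y)=2e^{-2y}$.

In the application, $f$ is the normalized history of forecasts. The extremal function $f_*$ corresponds to always forecasting twice the elapsed weight. The next lemma bounds the loss caused by responding to the recorded vectors $h_k$ instead of the final surplus $z_n$.

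**Lemma 3.** Let $\sigma\ge0$, let $(z_k)$ be a bounded sequence of nonnegative vectors, and let $(\mu_k)$ be any sequence of distributions. Suppose that, for some nonnegative $\epsilon_n\to0$,
$$-\epsilon_nt_n\le Z_n(a)-Z_k(a)\le\sigma(t_n-t_k)+\epsilon_nt_n\quad\text{for all }a\text{ and }0\le k\le n .\tag{5}$$
If $T_k\ge t_{k+1}$ for all $k$, and (4) holds for all large $k$, then
$$\limsup_{n\to\infty}\max_a\Big[(a-\langle\mu\rangle_n)\cdot z_n-\big\langle(a-\mu)\cdot h\big\rangle_n\Big]\le\kappa\sigma .$$

Both lemmas are proved in Appendix C. They lead to the matching upper bound.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $p\in[0,1]$, with $\mathcal B$ known if $p=0$. For every ZSPTG and every attack, HF-DTOA satisfies
$$\limsup_{k\to\infty}TNG_{\mathcal H}(\pi_k)\le\kappa_p\Gamma+\tau\log|\mathcal A_{\mathcal H}|\quad\text{almost surely.}$$
If $p<1$ and the attack is coin-blind, the rescaled version satisfies the same bound with $\kappa$ in place of $\kappa_p$.

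The proof is in Appendix D. The bound does not depend on the size of the payoffs between honest teams. When $\mathcal B=\varnothing$, it reduces to the bound for DTOA in [1, Theorem 2]. Letting $\tau\to0$ and applying Theorem 1 settles Problems 1 and 2.

**Corollary 1.** In the model of Section III, under Assumptions 1 and 2, for every $p\in[0,1]$,
$$\sup_{\text{ZSPTGs with }\Gamma\le1}\ \inf_{\text{algorithms}}\ \sup_{\text{attacks}}\ \mathbb E\Big[\limsup_{k\to\infty}TNG_{\mathcal H}(\pi_k)\Big]=p+(1-p)\frac{1+e^{-2}}2 .$$
For coin-blind attacks and $p<1$, the value is $(1+e^{-2})/2$.

For the probability $p=1/2$ used in the experiments of [1], the two constants are about $0.784$ and $0.568$.

## VI. Conclusions

We studied the honest TNG at the true empirical play and found its exact minimax value relative to the Byzantine exposure. In the worst case, hidden rounds cost their full share of the exposure, and observed rounds cost the fraction $(1+e^{-2})/2$ of theirs. Learning over a supervisor network with noisy checks attains this value up to the temperature term.

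The result is asymptotic and concerns the worst case over games. We have not determined the value for a given game, for bounded action sets, or for a single honest team. The upper bound also requires the misreporting and checking probabilities to be known.

## Appendix

### A. Proof of Lemma 1

The bound on $|A|$ follows from $0<\bar\zeta<1$, $\theta(1+\delta)<1$, and $\theta\lambda^{-d}\le1$ for $d\le D$.

Put $E(d)=(1-\lambda)\sum_{n\ge0}\lambda^nA(d-n)$ and $\gamma(d)=\bar\zeta-\zeta(d)$. We must show $E\le\gamma$. Since $\lambda^D=\theta$,
$$\gamma(d)=\begin{cases}-\delta\theta,&d\le0,\\ \theta(\lambda^{-d}-1-\delta),&0\le d\le D,\\ \bar\zeta,&d\ge D.\end{cases}$$
The definitions give
$$(1-\lambda)A(d)=\gamma(d)-\lambda\gamma(d-1)\quad(d\ge1),\qquad E(d)=(1-\lambda)A(d)+\lambda E(d-1)\quad(d\in\mathbb Z).\tag{6}$$

*Negative arguments.* For $d\ge1$, oddness of $A$ and (6) yield
$$E(-d)=\lambda\gamma(d-1)-(1-\lambda^2)\sum_{n\ge0}\lambda^n\gamma(d+n).$$
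For $d>D$, this equals $-\bar\zeta$. It is at most $-\delta\theta$ because $\theta(1+2\delta)<5\theta<1$.

For $1\le d\le D$, we have
$$(1-\lambda)\sum_{n\ge0}\lambda^n\gamma(d+n)=\theta\big[\lambda^{-d}\big(1+(D-d)(1-\lambda)\big)-1-\delta\big].$$
Hence $E(-d)=\theta(1+\delta-\psi(d))$, where
$$\psi(d)=\lambda^{-d}\big[1+\lambda-\lambda^2+(1-\lambda^2)(D-d)\big].$$
The function $\psi$ is log-concave on $[1,D]$, and its endpoint values satisfy
$$\psi(1)=1+\delta+\delta/\lambda\ge1+2\delta,\qquad \psi(D)\ge e^2>1+2\delta .$$
Thus $\psi\ge1+2\delta$ on $[1,D]$, and $E(-d)\le-\delta\theta=\gamma(-d)$.

*Nonnegative arguments.* The value of $\psi(1)$ gives $E(-1)=-\delta\theta/\lambda$. Since $A(0)=0$, we get $E(0)=\lambda E(-1)=\gamma(0)$. By (6) and induction, $E(d)=\gamma(d)$ for all $d\ge0$. ∎

### B. Proof of Theorem 1

We first prove (i). Let $\bar\pi_n=(\pi_n^1+\pi_n^2)/2$. Letting each honest team deviate to the same $x^*\in X$ and using the antisymmetry of $M$ gives
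$$TNG_{\mathcal H}(\pi_n)\ge\langle b\rangle_n(x^*)+M(x^*,\bar\pi_n)-\bar\pi_n\cdot\langle b\rangle_n .\tag{7}$$

Fix $D,R,N$. Consider a block late enough that its phases are nonempty, and number these phases $1,\dots,N$. Below, $o(1)$ denotes terms that tend to zero almost surely as the block index grows, uniformly over the phases and actions. Let $b^j$ and $G_j$ be the values of $\langle b\rangle_n$ and $TNG_{\mathcal H}(\pi_n)$ at the end of phase $j$.

*Step 1: weights.* The phase boundaries satisfy $\lambda^jt_{k_j}\to1$, and $\langle\xi^3\rangle_n\to1-p$ by Remark 1. In the average at the end of phase $j$ of the block, the weights are therefore as follows, up to $o(1)$.

- Phase $i\le j$ has weight $(1-\lambda)\lambda^{j-i}$.
- Its truthful rounds have weight $(1-p)(1-\lambda)\lambda^{j-i}$.
- All rounds before the block together have weight $\lambda^j$.

*Step 2: a good deviation.* The action $x_j^*=(j,\nu_j^*)$ is rewarded in every misreported round of the block. It is also rewarded in every truthful round of the last $\min\{j,D\}$ phases up to phase $j$. Since $\lambda^{\min\{j,D\}}\le\theta+\lambda^j$,
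$$b^j(x_j^*)\ge p+(1-p)(1-\theta)-\lambda^j-o(1).\tag{8}$$

*Step 3: the honest actions.* Call a play of $(g,\nu)$ in phase $i$ *lucky* if $\nu$ and $\nu_g^*$ agree in position $\ell(g-i)+1$. This position exists because words have length $D+1$.

Up to the end of phase $i$, the algorithm's observations depend on each secret $\nu_g^*$ only through its first $\ell(g-i)$ symbols. So, conditionally on the history before the block, every play is lucky with probability $1/R$.

Suppose that a play of $(g,\nu)$ in phase $i$ is not lucky. Then $\nu\ne\nu_g^*$, so this action earns nothing in the misreported rounds of the block. If $i'>i$ and $0\le g-i'<D$, then $\ell(g-i')\ge\ell(g-i)+1$, so it earns nothing in later phases of the block either.

Up to phase $i$, group $g$ is rewarded in truthful rounds of at most $\ell(g-i)$ phases. These weigh most when they are the most recent ones. Therefore, for $j\ge i$,
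$$b^j(g,\nu)\le(1-p)\lambda^{j-i}\zeta(g-i)+\lambda^j+o(1).\tag{9}$$
For lucky plays we use $b^j\le1$.

*Step 4: summation.* Let $\rho_i$ be the distribution of the groups played in phase $i$, and let $L_i$ be the fraction of lucky plays in that phase. Both are computed with the weights $w_k$ and averaged over the two teams.

Insert (8) and (9) into (7) with $x^*=x_j^*$. Each play from before the block contributes at least $-2$ times its weight to the last two terms of (7). We obtain
$$\begin{aligned}G_j\ge{}&p+(1-p)(1-\theta)-4\lambda^j-o(1)\\&-\sum_{i\le j}(1-\lambda)\lambda^{j-i}\Big\{L_i+\sum_g\rho_i(g)\big[\beta A(g-j)+(1-p)\lambda^{j-i}\zeta(g-i)\big]\Big\}.\end{aligned}$$

Sum this over $j=1,\dots,N$. For fixed $i$ and $g$, put $d=g-i$ and $n=j-i$. Since $(1-\lambda)\sum_{n\ge0}\lambda^{2n}=1/(1+\lambda)$, Lemma 1 gives
$$\sum_{n\ge0}(1-\lambda)\lambda^n\big[\beta A(d-n)+(1-p)\lambda^n\zeta(d)\big]\le\beta\bar\zeta .$$
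Each bracket is at least $-1$, so restricting to $n\le N-i$ increases the sum by at most $\lambda^{N-i+1}$. Consequently,
$$\frac1N\sum_{j=1}^NG_j\ge p+(1-p)\Big[1-\theta-\frac{\bar\zeta}{1+\lambda}\Big]-\frac5{(1-\lambda)N}-\frac1N\sum_{i=1}^NL_i-o(1).$$

The variable $N^{-1}\sum_iL_i$ lies in $[0,1]$ and has conditional mean $1/R$ given the earlier blocks. By the strong law for bounded martingale differences, its limit inferior over blocks is at most $1/R$ almost surely.

As $D\to\infty$, we have $\lambda\to1$ and $\delta\to2$. The square bracket thus tends to $1-\theta-(1-3\theta)/2=\kappa$. Choosing first $D$ and then $N$ and $R$ large proves (i).

For (ii), use the game with $\beta=1/(1+\lambda)$. Let team 3 play its truthful-round action in every round, and send the fixed false report when its coin requires it. This attack is coin-blind. Up to phase $i$, even the true actions depend only on the first $\ell(g-i)$ symbols of each $\nu_g^*$. The proof above applies with $p=0$ and all rounds counted as truthful. ∎

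### C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.**

*Step 1: $Q$ is positive semidefinite.* Extend functions by zero to $\mathbb R$. By Plancherel's theorem, it suffices to show that
$$\hat Q(\omega)=\theta+\int_0^1K(y)\cos(\omega y)\,dy\ge0\qquad(\omega>0).$$
Put $x=\omega+4/\omega$ and $\vartheta=\omega-2\arctan(\omega/2)$. Direct integration gives
$$(4+\omega^2)\hat Q(\omega)=\theta(8+\omega^2)+\Big(\frac4\omega-\omega\Big)\sin\omega-4\cos\omega=\theta(8+\omega^2)+x\sin\vartheta .$$
The angle $\vartheta$ increases from $0$ as a function of $\omega$, and
$$\vartheta=\omega-\pi+2\arctan(2/\omega)\le x-\pi .$$

If $\vartheta\le\pi$, the claim is clear. This covers all $\omega\le5$, since $5.8-\pi<\pi$.

Otherwise, $\omega>5$ and $x>5.8$. For $y\ge0$, we have $\sin y-y/2\le\sqrt3/2-\pi/6<0.35$. Taking $y=\vartheta-\pi\le x-2\pi$ gives
$$-\sin\vartheta\le\min\{1,\ x/2-2.79\}.$$
On the other hand,
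$$\frac{\theta(8+\omega^2)}x=\theta\Big(x-\frac{16}{\omega^2x}\Big)\ge0.135\,(x-0.12).$$
The last expression exceeds $1$ at $x=7.58$, where the two terms of the minimum meet, and its slope lies between $0$ and $1/2$. It therefore dominates the minimum for all $x$, so $\hat Q\ge0$.

*Step 2: completing the square.* We have $2Q(f,f_*)=\int fW$, where
$$W(y)=2\theta f_*(y)+\int_0^1K(y')f_*(y+y')\,dy'+\int_0^yK(y')f_*(y-y')\,dy' .$$
The three terms equal, respectively,
$$4\theta e^{-2y},\qquad (1-5\theta)e^{-2y},\qquad (1-\theta e^{2y})_+-(1-\theta)e^{-2y}.$$
Hence $W(y)=(1-\theta e^{2y})_+$. It follows that
$$Q(f_*,f_*)=\int_0^1(e^{-2y}-\theta)\,dy=\frac{1-3\theta}2,\qquad (1-y)_++\theta+\int_0^yK=2\theta+W(y).$$
The expression in the lemma is therefore
$$2\theta+2Q(f,f_*)-Q(f,f)=\kappa-Q(f-f_*,f-f_*)\le\kappa .\qquad∎$$

**Proof of Lemma 3.** If $\sigma=0$, then (5) with $k=0$ gives $z_n\to0$. Since $0\le h_k\le z_{k+1}$, the claim follows.

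Let $\sigma>0$. Fix $n$ and $a$, and write $t=t_n$. Define $f(y)=T(u_n-y)/t$ for $y>0$. Since $|I_k|T_k=w_k$, we have $\int f=1$. The quantity to be bounded is
$$\big[z_n(a)-\langle h\rangle_n(a)\big]+\big[\langle\mu\cdot h\rangle_n-\langle\mu\rangle_n\cdot z_n\big].$$

*The first term.* Let $\tilde Z(u)=Z_{k+1}(a)$ on $I_k$, and $\tilde Z(u)=0$ for $u<0$. Since $\tilde Z\ge0$,
$$t\langle h\rangle_n(a)=\sum_{k<n}|I_k|Z_{k+1}(a)\ge\int_0^1\tilde Z(u_n-y)\,dy .$$
If $u_n-y\in I_k$, then $t-t_{k+1}\le t\int_0^yf$. If $u_n-y<0$, then $\int_0^yf=1$. In both cases, (5) yields
$$Z_n(a)-\tilde Z(u_n-y)\le\sigma t\int_0^yf+\epsilon_nt .$$
Integrating over $0<y<1$ and dividing by $t$, we obtain
$$z_n(a)-\langle h\rangle_n(a)\le\sigma\int_0^\infty f(y)(1-y)_+\,dy+\epsilon_n .\tag{10}$$

*The second term.* Put $Y_k=\mu_k\cdot Z_{k+1}$. By (5), $\mu_k\cdot z_n\ge Y_k/t-\epsilon_n$ for $k<n$. Thus
$$\langle\mu\cdot h\rangle_n-\langle\mu\rangle_n\cdot z_n\le\frac1{t^2}\sum_{k<n}|I_k|\,Y_k(t-T_k)+\epsilon_n .$$
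When (4) holds, continuity and minimality leave two cases. Either $Y_k=\sigma J_k$, or $Y_k<\sigma J_k$ and $T_k=t_{k+1}\le t$. In both cases,
$$Y_k(t-T_k)\le\sigma J_k(t-T_k).$$
Making this replacement for the finitely many exceptional indices as well costs $O(1/t)$.

By the definition of $J$ and Fubini's theorem,
$$\sum_{k<n}|I_k|J_k=t\int_0^\infty f(y)\Big[\theta+\int_0^yK\Big]dy,\qquad \sum_{k<n}|I_k|J_kT_k=t^2Q(f,f).$$
The second term is therefore at most
$$\sigma\Big\{\int_0^\infty f(y)\Big[\theta+\int_0^yK\Big]dy-Q(f,f)\Big\}+\epsilon_n+O(1/t).$$
Adding (10) and applying Lemma 2 gives the bound $\kappa\sigma+2\epsilon_n+O(1/t_n)$. ∎

### D. Proof of Theorem 2

All limits below hold almost surely. For a profile $x$ of honest mixed strategies, define the affine map
$$F^m(x)=\sum_{l\in\mathcal H\setminus\{m\}}\phi^{ml}(\cdot,x^l)+\sum_{l\in\mathcal B}\underline\phi^{ml}.$$
With $C_n^m=\sum_{l\in\mathcal B}c^{ml}(\cdot,\pi_n^l)$, we have
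$$\phi^m(\cdot,\pi_n^{-m})=F^m(\pi_n)+C_n^m .\tag{11}$$
The variables $\hat\xi_k^l$ are bounded, and $0\le h_k^m\le z_{k+1}^m$. Hence $F_k^m$, $z_k^m$, $h_k^m$ and $v_k^m$ are bounded by a deterministic constant.

*Step 1: the estimates.* The vectors $(\hat\xi_k^l-\xi_k^l)r_k^l$ are bounded martingale differences, and $\xi_k^lr_k^l=\xi_k^la_k^l$. By Remark 1, $\tilde\pi_n^l-\langle\xi^la^l\rangle_n\to0$.

By Assumption 1, the set of supervisors holding a copy at least as new as a given one grows in every window until it is all of $\mathcal S$. The delay is thus bounded. Since $\tilde\pi_{k+1}^l-\tilde\pi_k^l=O(\alpha_k)$, we get
$$\hat\pi_n^{l,m}-\langle\xi^la^l\rangle_n\to0 .$$
The total mass of $\langle\xi^la^l\rangle_n$ is $1$ for honest teams and tends to $1-p$ for Byzantine teams. So, for all large $n$, we have $\mathcal B_n^m=\mathcal B$ and $\sigma_n^m=(1-p)\Gamma^m$. By (2),
$$F_n^m-F^m(\pi_n)\to0,\qquad z_n^m-\bar z_n^m\to0,\qquad\text{where }\ \bar z_n^m=\sum_{l\in\mathcal B}\big\langle\xi^lc^{ml}(\cdot,a^l)\big\rangle_n .\tag{12}$$

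Let $\bar c^{ml}(a)=\max_bc^{ml}(a,b)$, so that $\sum_{l\in\mathcal B}\bar c^{ml}(a)\le\Gamma^m$. For $k\le n$,
$$0\le t_n\bar z_n^m(a)-t_k\bar z_k^m(a)\le\sum_{l\in\mathcal B}\bar c^{ml}(a)\sum_{k\le j<n}w_j\xi_j^l .$$
We have $\sum_{j<n}w_j\xi_j^l=(1-p)t_n+o(t_n)$. Also, the running maximum of the absolute value of any $o(t_n)$ sequence is $o(t_n)$. Together with (12), this proves (5) with $\sigma=(1-p)\Gamma^m$.

The difference $C_n^m-\bar z_n^m$ comes from the misreported rounds, so its entries lie in $[0,p\Gamma^m+o(1)]$. For every $a\in\mathcal A^m$, it follows that
$$(a-\pi_n^m)\cdot C_n^m\le(a-\pi_n^m)\cdot z_n^m+p\Gamma^m+o(1).\tag{13}$$

*Step 2: the agents track their target.* We show that
$$\pi_n^m-\langle\mu^m\rangle_n\to0,\tag{14}$$
omitting the superscript $m$. Let $P_v$ be the transition matrix of line 2 of Algorithm 1 with score $v$. It is irreducible and reversible with respect to $br_\tau(v)$.

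Let $\chi_v(a)$ be row $a$ of the fundamental matrix $(I-P_v+\mathbf 1\,br_\tau(v)^\top)^{-1}$, and put $\chi'_v(a)=\sum_{a'}P_v(a,a')\chi_v(a')$. Both are continuous in $v$, and
$$\chi_v(a)-\chi'_v(a)=a-br_\tau(v).$$
With $U_k=\chi'_{v_k}(a_{k-1})$, we can write
$$a_k-\mu_k=\big[\chi_{v_k}(a_k)-U_k\big]+\big[U_k-U_{k+1}\big]+\big[\chi'_{v_{k+1}}(a_k)-\chi'_{v_k}(a_k)\big].$$

The first term is a bounded martingale difference. For the second, $\sum_k\alpha_k(U_k-U_{k+1})$ converges by Dirichlet's test. The third tends to zero by uniform continuity, because (3) and (12) give $v_{k+1}-v_k\to0$. Remark 1 now proves (14).

*Step 3: regret.* Put $f_k=F^m(\mu_k)+h_k^m$, where $\mu_k=(\mu_k^l)_{l\in\mathcal H}$. By (12), (14) and the affinity of $F^m$, we have $v_k^m-\langle f\rangle_k\to0$. Hence $\mu_k^m-br_\tau(\langle f\rangle_k)\to0$.

The function $\Phi(v)=\tau\log\sum_ae^{v(a)/\tau}$ has gradient $br_\tau(v)$ and bounded Hessian, and it satisfies
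$$\max_av(a)\le\Phi(v)\le br_\tau(v)\cdot v+\tau\log|\mathcal A^m| .$$
Since $\langle f\rangle_{k+1}=\langle f\rangle_k+\alpha_k(f_k-\langle f\rangle_k)$, Taylor's formula gives
$$\begin{aligned}t_{k+1}\Phi(\langle f\rangle_{k+1})-t_k\Phi(\langle f\rangle_k)&=w_k\big[\Phi(\langle f\rangle_k)+br_\tau(\langle f\rangle_k)\cdot(f_k-\langle f\rangle_k)+O(\alpha_k)\big]\\&\le w_k\big[\mu_k^m\cdot f_k+\tau\log|\mathcal A^m|+o(1)\big].\end{aligned}$$
Summing over $k<n$ and dividing by $t_n$, we obtain
$$\max_a\big\langle(a-\mu^m)\cdot(F^m(\mu)+h^m)\big\rangle_n\le\tau\log|\mathcal A^m|+o(1).\tag{15}$$

*Step 4: the zero-sum structure.* Fix any Byzantine action profile $b$. The zero-sum condition gives
$$\sum_{m\in\mathcal H}x^m\cdot F^m(x)=-\sum_{l\in\mathcal B}\phi^l(x,b)-\sum_{m\in\mathcal H}\sum_{l\in\mathcal B}c^{ml}(x^m,b^l).$$
The right side is affine in $x$ because the potentials are sums of pairwise terms. For fixed actions $(a^m)_{m\in\mathcal H}$, the map $x\mapsto\sum_m(a^m-x^m)\cdot F^m(x)$ is therefore affine and commutes with averaging.

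Combining this with (11), (13) and (14), we get
$$\begin{aligned}\sum_{m\in\mathcal H}\big[\phi^m(a^m,\pi_n^{-m})-\phi^m(\pi_n)\big]\le{}&\sum_{m\in\mathcal H}\big\langle(a^m-\mu^m)\cdot(F^m(\mu)+h^m)\big\rangle_n\\&+\sum_{m\in\mathcal H}\Big[(a^m-\langle\mu^m\rangle_n)\cdot z_n^m-\big\langle(a^m-\mu^m)\cdot h^m\big\rangle_n\Big]\\&+p\Gamma+o(1).\end{aligned}$$
By (15), the first sum is at most $\tau\log|\mathcal A_{\mathcal H}|+o(1)$. By Lemma 3, the second is at most $\kappa(1-p)\Gamma+o(1)$. Maximizing over the finitely many $(a^m)$ proves the first claim.

*Step 5: coin-blind attacks.* For $l\in\mathcal B$, the vectors $(\xi_k^l-(1-p))a_k^l$ are now martingale differences. Hence $\bar z_n^m-(1-p)C_n^m\to0$, and the rescaled estimate satisfies $z_n^m-C_n^m\to0$.

Each entry of $t_nC_n^m$ is nondecreasing and grows by at most $\Gamma^mw_k$ in round $k$. Thus (5) holds with $\sigma=\Gamma^m$, which is the eventual value of the rescaled $\sigma_n^m$. Moreover, (13) holds without the term $p\Gamma^m$. Steps 2–4 then give the bound $\kappa\Gamma+\tau\log|\mathcal A_{\mathcal H}|$. ∎
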